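# Exact Consensusability Conditions for Multi-agent Systems with Delay and Packet Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies mean-square consensusability of identical linear agents with input delay and packet dropout. The agents have no stable modes and the graph is undirected and connected. Dropouts are i.i.d. in time but may differ and be correlated across agents. For the predictor-like protocol of Xu, Zhang and Xie, their sufficient condition is replaced by a strictly weaker Riccati inequality, which is also necessary when the graph may switch within given spectral bounds. For single-input agents, the inequality is solved in closed form and an exact test is given for fixed graphs. We then allow all linear time-invariant protocols with memory that use relative states, one exchange per step and the same matrices at every agent. In this class, we find the exact threshold for single-input agents of any order, with any delay, graph and dropout correlation. For multi-input agents, exact conditions are obtained for identical dropouts, and for independent equal-rate dropouts on vertex-transitive graphs.

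## I. Introduction

The consensusability problem asks when some distributed protocol can bring a group of agents to agreement. For single-input discrete-time agents under static relative state feedback, You and Xie [2] answered it in terms of the product of the unstable eigenvalues and the Laplacian eigenratio. A sufficient condition for fading channels was given in [3]. It was proved necessary in [4] for single-input agents with identical dropouts and no delay.

Less is known when delay and dropout occur together. Xu, Zhang and Xie [1] introduced a predictor-like protocol and proved a sufficient condition for identical dropouts [1, Theorem 3]. With both effects present, they obtained an exact condition only for scalar agents, and they left non-identical dropouts open. Sufficient conditions for non-identical channels followed in [5] and [6]. We know of no exact condition for higher-order unstable agents with both delay and dropout.

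In this paper, we first keep the protocol of [1].

- Theorem 2 reaches consensus under a strictly weaker hypothesis, for arbitrarily correlated non-identical dropouts. The hypothesis is necessary if the graph may switch within the same spectral bounds.
- Theorem 3 gives an exact test for single-input agents on a fixed graph. It involves only the two extreme nonzero Laplacian eigenvalues.

We then let the predictor have memory, without changing the measurements or the number of exchanges per step.

- Theorem 4 solves the single-input problem for every dropout correlation, among linear time-invariant protocols with common matrices. For identical dropouts, consensus is possible if and only if the dropout rate is below $1/(1+J_d+\Delta)$. Here $J_d$ is an explicit function of the poles and the delay, and $\Delta$ is the value of a convex program on the Laplacian spectrum.
- Theorem 5 gives a sufficient condition for multi-input agents, and exact conditions in the two cases named in the abstract.

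Several of our tools are known. The spectral radius test is of mean-square small gain type [7]. The number $J_d$ is the minimal signal-to-noise ratio for stabilizing one delayed plant [8]. Protocols that exchange controller states appear in [9], and polynomial filters for consensus in [10]. Realizing a controller from its closed-loop response is the idea of system level synthesis [11], which was combined with graph filters in [12] and with relative measurements in [13].

The paper is arranged as follows. Section II fixes the graph notation, Section III formulates the problem, and Section IV treats a Riccati equation. Section V contains the main results and Section VI concludes. Two proofs are in the Appendix.

*Notation.* A prime denotes transposition, $\rho$ the spectral radius, and $\circ$ the entrywise product. Matrix inequalities are in the definite sense. We use standard facts on linear maps $\mathcal T$ that preserve positive semidefiniteness [14]:

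- $\rho(\mathcal T)=\lim_j\|\mathcal T^j(I)\|^{1/j}$, so $\rho$ is monotone on such maps;
- $\rho(\mathcal T)<1$ if and only if $\mathcal T(Y)<Y$ for some $Y>0$;
- $\rho(\mathcal T)$ is an eigenvalue with a positive semidefinite eigenvector.

## II. Algebraic Graph Theory

Consider a connected undirected graph on $N\ge2$ vertices with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Let $\mathcal S$ be the set of distinct nonzero eigenvalues, $s=|\mathcal S|$, and $\Pi_\lambda$ the eigenprojections. Put
$$\Pi=\sum_{\lambda\in\mathcal S}\Pi_\lambda=I-\frac{\mathbf 1\mathbf 1'}N,\qquad \theta=\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}.$$
The graph is *vertex-transitive* if its weight-preserving automorphisms act transitively on the vertices. Each $\Pi_\lambda$ then has constant diagonal.

For a matrix polynomial $T(\lambda)=\sum_jT^{(j)}\lambda^j$, write $T(L)=\sum_jL^j\otimes T^{(j)}$. If $T(0)=0$, this equals $\sum_{\lambda\in\mathcal S}\Pi_\lambda\otimes T(\lambda)$.

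Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $\pi(0)=1$, and define
$$\epsilon_k=\min_{\pi\in\mathcal P_k}\max_{\lambda\in\mathcal S}|\pi(\lambda)|,\qquad 
\nu_k=\min_{\pi\in\mathcal P_k}\frac1N\sum_{i=2}^N\pi(\lambda_i)^2 .$$
Both sequences are nonincreasing. They vanish at $k=s$, as $\pi^*(\lambda)=\prod_{\sigma\in\mathcal S}(1-\lambda/\sigma)$ shows. Powers of $1-2\lambda/(\lambda_2+\lambda_N)$ give $\epsilon_k\le\theta^k$.

## III. Problem Formulation

The agents are
$$x_i(k+1)=Ax_i(k)+\gamma_i(k)Bu_i(k-d),\qquad i=1,\dots,N,\tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $d\ge0$. The vectors $\gamma(k)\in\{0,1\}^N$ are i.i.d. in $k$, and $\Pr(\gamma_i(k)=0)=p_i\in(0,1)$. The entries of $\gamma(k)$ may be dependent. As in [1], the exchange between controllers is reliable.

The following assumption is in force throughout. It is implied by Assumptions 1–3 of [1].

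**Assumption 1.** No eigenvalue of $A$ lies in the open unit disc, $B$ has full column rank, $(A,B)$ is controllable, and the graph is undirected and connected.

Put $v_i=(1-p_i)u_i$ and $w_i=\gamma_i/(1-p_i)-1$, and let $\Sigma=\mathbb E\,ww'$. Then $\Sigma_{ii}=\tau_i=p_i/(1-p_i)$, and we write $\tau=\max_i\tau_i$. *Identical* dropouts ($\gamma_1=\dots=\gamma_N$, with rate $p$) have $\Sigma=\tau\mathbf 1\mathbf 1'$. *Independent* dropouts have diagonal $\Sigma$. With $W(k)=\operatorname{diag}(w(k))\otimes I_m$, the stacked system is
$$x(k+1)=(I\otimes A)x(k)+(I\otimes B)\big(v(k-d)+e(k)\big),\qquad e(k)=W(k)v(k-d).\tag{2}$$
The $e(k)$ are martingale differences.

The predictor-like protocol of [1] is
$$v(k)=-(L\otimes F)z(k),\qquad z_i(k)=A^dx_i(k)+\sum_{l=1}^dA^{l-1}Bv_i(k-l).\tag{3}$$
For a common rate $p$, the gain used in [1] is $K=F/(1-p)$.

A *protocol with memory* has the form
$$\begin{aligned}\xi(k+1)&=(I\otimes A_c+L\otimes B_c)\xi(k)+(L\otimes E_c)x(k),\\ v(k)&=(I\otimes C_c+L\otimes D_c)\xi(k)+(L\otimes G_c)x(k).\end{aligned}\tag{4}$$
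The dimension of $\xi_i$ is finite but arbitrary, and the matrices may be designed using the graph. Each agent measures relative states and exchanges $\xi_i$ with its neighbors once per step. Protocol (3) is the case $\xi_i(k)=(v_i(k-1),\dots,v_i(k-d))$.

**Definition 1.** A protocol *achieves consensus* if $\mathbb E\|x_i(k)-x_j(k)\|^2\to0$ for all $i,j$ and all initial values. The system is *consensusable* under a class of protocols if some member achieves consensus.

Let $\delta=(\Pi\otimes I)x$. If $\sum_iv_i\equiv0$, the conditional mean of $\delta(k+1)$ given the past is $(I\otimes A)\delta(k)+(I\otimes B)v(k-d)$. In that case consensus forces $\mathbb E\|v(k)\|^2\to0$.

Associate with (4) the noise-free system
$$\begin{aligned}x(k+1)&=Ax(k)+Bv(k-d),\\ \xi(k+1)&=(A_c+\lambda B_c)\xi(k)+\lambda E_cx(k),\\ v(k)&=(C_c+\lambda D_c)\xi(k)+\lambda G_cx(k).\end{aligned}\tag{5}$$
The protocol is *nominally stable* if $\rho(A_c)<1$ and (5) is exponentially stable for every $\lambda\in\mathcal S$.

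Start (5) from $x(1)=B$, $\xi(1)=0$ and zero earlier inputs, and write $v(k)=-T_k(\lambda)$. We call $(T_k)_{k\ge1}$ the *response* of the protocol. By induction, $T_k$ is an $m\times m$ matrix polynomial with $\deg T_k\le k$ and $T_k(0)=0$. The matrices $X_k=x(k+d)$ satisfy
$$X_1=A^dB,\qquad X_{k+1}=AX_k-BT_k.\tag{6}$$

A sequence of real matrix polynomials with $\deg T_k\le k$ and $T_k(0)=0$ is *admissible* if $\sum_k\|T_k(\lambda)\|^2<\infty$ and $X_k(\lambda)\to0$ for each $\lambda\in\mathcal S$. It is *finite* if only finitely many $T_k$ are nonzero. For an admissible sequence, define
$$\mathcal T(Y)=\sum_{k\ge1}\mathbb E\big[W\,T_k(L)\,Y\,T_k(L)'\,W\big].\tag{7}$$

**Theorem 1.**

1. If (4) achieves consensus, its response is admissible and $\rho(\mathcal T)<1$.
2. If (4) is nominally stable and $\rho(\mathcal T)<1$, it achieves consensus.
3. Every finite admissible sequence agrees on $\mathcal S$ with the response of a nominally stable protocol (4).

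The proof is in the Appendix.

**Remark 1.** Since $\mathbb E[W(I\otimes R)W]\le\tau I\otimes R$, the adjoint of $\mathcal T$ satisfies $\mathcal T^*(I\otimes R)<I\otimes R$ whenever $R>0$ and
$$\tau\sum_kT_k(\lambda)'RT_k(\lambda)<R\quad\text{for all }\lambda\in\mathcal S.\tag{8}$$
Thus (8) gives $\rho(\mathcal T)<1$ for every correlation of the dropouts.

## IV. Preliminaries on the Riccati Equation

For $R>0$ and $P\ge0$, let
$$\operatorname{Ric}_R(P)=A'PA-A'PB(R+B'PB)^{-1}B'PA=\min_F\big[(A-BF)'P(A-BF)+F'RF\big].$$
This is monotone in $P$ and in $R$. For $P>0$ it equals $A'(P^{-1}+BR^{-1}B')^{-1}A$.

For $h\ge n$, the Gramian $Z_h=\sum_{j=1}^hA^{-j}BR^{-1}B'(A')^{-j}$ is positive definite, and $Z_{h+1}^{-1}=\operatorname{Ric}_R(Z_h^{-1})$. Hence $Z_h^{-1}$ decreases to a fixed point $P_R\ge0$ of $\operatorname{Ric}_R$. Put
$$\Omega=R+B'P_RB,\qquad F_R=\Omega^{-1}B'P_RA,\qquad J_k(R)=B'(A')^kP_RA^kB.$$
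The fixed point equation reads $A'P_RA-P_R=F_R'\Omega F_R$. Therefore
$$J_k(R)-J_{k-1}(R)=(F_RA^{k-1}B)'\,\Omega\,(F_RA^{k-1}B)\ge0 .$$
Also, if $X_+=AX-BT$ and $\tilde X_+=A\tilde X-B\tilde T$, then
$$T'R\tilde T+X_+'P_R\tilde X_+-X'P_R\tilde X=(F_RX-T)'\,\Omega\,(F_R\tilde X-\tilde T).\tag{9}$$
Summing (9) shows that any input driving a state $x$ to zero has $R$-weighted energy at least $x'P_Rx$.

**Lemma 1.**

1. If $P>0$ and $P>\operatorname{Ric}_R(P)$, then $P>P_R$. Moreover, $P_R$ is a limit of such matrices.
2. Let $R(P)=\sum_jc_jB'(A')^jPA^jB$ be a finite sum with $c_j\ge0$, not all zero. Then $P>\operatorname{Ric}_{R(P)}(P)$ has a solution $P>0$ if and only if $\sum_jc_jJ_j(R)<R$ for some $R>0$.

*Proof.* 1) The minimizing gain for $P$ is stabilizing and spends energy at most $x'Px$ from the state $x$. So $P\ge P_R$, and then $P>\operatorname{Ric}_R(P)\ge P_R$.

In terms of $Z=P^{-1}$, the inequality is affine: $Z<A^{-1}(Z+BR^{-1}B')(A')^{-1}$. It has a solution $Z^\circ>0$ by stabilizability, and $Z_h$ satisfies its nonstrict version. So $(1-\varepsilon)Z_h+\varepsilon Z^\circ$ is a solution. Let $\varepsilon\downarrow0$ and then $h\to\infty$.

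2) Given $P$, take $R=R(P)$ and use $P>P_R$. Given $R$, take $P$ as in part 1, close enough to $P_R$ that $R(P)<R$, and use monotonicity in $R$. ∎

For single-input agents these quantities are explicit (compare [8]). Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$ and $M=|\det A|$. Define real numbers $g_k$ and $J_k$ by
$$M\prod_{i=1}^n\frac{1-\omega/\alpha_i}{1-\alpha_i\omega}=\sum_{k\ge0}g_k\omega^k,\qquad J_k=g_0^2+\dots+g_k^2-1.\tag{10}$$

**Lemma 2.** Let $m=1$. Then $J_k(R)=RJ_k$. For $R=1$, we have $\Omega=M^2$ and $g_k=MF_1A^{k-1}B$ for $k\ge1$.

The proof is in the Appendix. The next lemma links the Riccati equation to the graph.

**Lemma 3.** Let $R>0$, and let $\lambda,\sigma$ range over $\mathcal S$.

1. For an admissible sequence, $H_k=F_RX_k-T_k$ satisfies $\deg H_k\le k$ and $H_k(0)=F_RA^{d+k-1}B$. Moreover,
$$\sum_kT_k(\lambda)'RT_k(\sigma)=J_d(R)+\sum_kH_k(\lambda)'\Omega H_k(\sigma).\tag{11}$$
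2. Given $\pi_k\in\mathcal P_k$ for $1\le k<s$, there are finite admissible sequences for which the left side of (11) is arbitrarily close, for all $\lambda,\sigma$ at once, to
$$J_d(R)+\sum_{k=1}^{s-1}\pi_k(\lambda)\pi_k(\sigma)\big[J_{d+k}(R)-J_{d+k-1}(R)\big].\tag{12}$$

*Proof.* 1) By (6), $\deg X_k\le k-1$ and $X_k(0)=A^{d+k-1}B$. Sum (9) and use $X_k\to0$.

2) For $k<s$, define recursively $T_k=F_RX_k-\pi_kF_RA^{d+k-1}B$. By induction, $\deg T_k\le k$ and $T_k(0)=0$.

For $j=1,\dots,h$, let $T_{s-1+j}$ be the polynomial of degree at most $s$ that vanishes at $0$ and equals $R^{-1}B'(A')^{-j}Z_h^{-1}X_s(\lambda)$ on $\mathcal S$. Set all later terms to zero. Then $X_{s+h}=0$ on $\mathcal S$, so the sequence is admissible.

The terms with $k\ge s$ contribute $X_s(\lambda)'Z_h^{-1}X_s(\sigma)$, which tends to $X_s(\lambda)'P_RX_s(\sigma)$ as $h\to\infty$. Summing (9) over $k<s$ gives (12). ∎

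## V. Mean-square Consensusability

We begin with protocol (3). A deterministic sequence of connected undirected graphs on the $N$ agents is *compatible* if all its nonzero Laplacian eigenvalues lie in $[\lambda_2,\lambda_N]$. The given fixed graph is one such sequence. Along a sequence, (3) uses the current Laplacian. Consider
$$P>A'PA-(1-\theta^2)A'PB(R+B'PB)^{-1}B'PA,\qquad R=\tau B'(A')^dPA^dB.\tag{13}$$

**Theorem 2.** Let Assumption 1 hold.

1. If (13) has a solution $P>0$, then (3) with $F=\frac{2}{\lambda_2+\lambda_N}(R+B'PB)^{-1}B'PA$ achieves consensus for every compatible sequence and every dropout process with all $\tau_i\le\tau$.
2. Otherwise, for every $F$ there is a compatible sequence on which (3) fails under identical dropouts with parameter $\tau$.
3. For $m=1$, (13) has a solution $P>0$ if and only if
$$\theta^2M^2+\tau J_d<1.\tag{14}$$

*Proof.* From (2) and (3),
$$z(k+1)=(I\otimes A)z(k)+(I\otimes B)v(k)+(I\otimes A^dB)e(k).$$
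Put $\zeta=(\Pi\otimes I)z$. For $P\ge0$ and $R$ as in (13), define
$$V(k)=\mathbb E\Big[\zeta(k)'(I\otimes P)\zeta(k)+\sum_{l=1}^dv(k-l)'(I\otimes R)v(k-l)\Big],$$
$$\mathcal L_\lambda(P)=(A-\lambda BF)'P(A-\lambda BF)+\lambda^2F'RF .$$
The noise contributes at most $\mathbb E\,v(k-d)'(I\otimes R)v(k-d)$ to $V(k+1)$. With the eigenprojections of the current graph, this gives
$$V(k+1)-V(k)\le\sum_{\lambda\ne0}\mathbb E\,\zeta(k)'\big[\Pi_\lambda\otimes(\mathcal L_\lambda(P)-P)\big]\zeta(k).\tag{15}$$
Equality holds for identical dropouts with parameter $\tau$ and zero initial inputs.

1) Let $\bar\lambda=(\lambda_2+\lambda_N)/2$ and $t=1-\lambda/\bar\lambda$, so that $|t|\le\theta$. For the stated gain,
$$\mathcal L_\lambda(P)=A'PA-(1-t^2)A'PB(R+B'PB)^{-1}B'PA.$$
By (13), $\mathcal L_\lambda(P)-P$ is uniformly negative definite. So (15) gives $\sum_k\mathbb E\|\zeta(k)\|^2<\infty$. Then $v\to0$ in mean square, and $\delta\to0$ follows from (3) because $A$ is invertible.

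2) Fix $F$ and put $\mathcal L=\frac{1+\theta}2\mathcal L_{\lambda_2}+\frac{1-\theta}2\mathcal L_{\lambda_N}$. Under these weights, $\lambda/\bar\lambda$ has mean and second moment both equal to $1-\theta^2$. Hence, for $P>0$,
$$\mathcal L(P)=\theta^2A'PA+(1-\theta^2)\mathcal L_{\bar\lambda}(P)\ge\theta^2A'PA+(1-\theta^2)\operatorname{Ric}_R(P).$$
The last expression is the right side of (13). Thus no $P>0$ has $\mathcal L(P)<P$, so $\rho(\mathcal L)\ge1$. It follows that $\mathcal L(P)\ge P$ for some nonzero $P\ge0$.

Use this $P$ in $V$. Take zero initial inputs and an initial state with $V(0)>0$. At time $k$, use the complete graph with Laplacian $\lambda(k)\Pi$, where $\lambda(k)\in\{\lambda_2,\lambda_N\}$. The weighted average of the two possible increments in (15) is nonnegative, so we can choose $\lambda(k)$ recursively to keep $V(k)\ge V(0)$. Consensus would force $v\to0$ and $\zeta\to0$, and hence $V\to0$, a contradiction.

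3) For $m=1$, (13) is $P>\operatorname{Ric}_{R(P)}(P)$ with
$$R(P)=\frac{\theta^2B'PB+\tau B'(A')^dPA^dB}{1-\theta^2}.$$
By Lemmas 1 and 2, it is solvable exactly when $\theta^2J_0+\tau J_d<1-\theta^2$. Since $J_0=M^2-1$, this is (14). ∎

**Remark 2.** Theorem 2 contains [1, Theorem 3]. The hypothesis there is that $\gamma_2=(1-p)(1-\theta^2)$ exceeds the critical value of a modified Riccati equation. It yields $P>0$ with
$$P>A'PA-\gamma_2A'PB(B'PB+D)^{-1}B'PA,\qquad D=B'(A')^dPA^dB.$$
Since $(B'PB+D)/(1-p)\ge B'PB+\tau D$, this implies (13). Indeed, (13) is an intermediate step of the proof in [1]. The converse, the closed form and the treatment of general dropouts are new here.

The weakening is strict. For $m=1$, the argument of part 3 shows that the hypothesis of [1] requires $(1-\gamma_2)M^2+J_d<1$. In particular it requires $J_d<1$, however small $p$ is. In contrast, (14) holds for small $p$ at every delay once $\theta M<1$. For $d=0$, (14) is the condition of [4, Theorem 5], and for $n=1$ it is that of [1, Theorem 5].

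We next give an exact test for (3) on a fixed graph when $m=1$. For a real polynomial $c$ of degree at most $n$, let $c^*(z)=z^nc(1/z)$. Its Schur–Cohn matrix $\mathsf S(c)$ is defined by
$$\frac{c^*(z)c^*(y)-c(z)c(y)}{1-zy}=\sum_{i,j=0}^{n-1}\mathsf S(c)_{ij}z^iy^j.$$
We use two classical facts for $\deg c=n$. First, $\mathsf S(c)>0$ if and only if all zeros of $c$ lie in the open unit disc [15]. Second, in that case the Christoffel–Darboux formula [16] gives
$$\frac1{2\pi}\int_0^{2\pi}\Big|\frac{r(e^{it})}{c(e^{it})}\Big|^2dt=r'\mathsf S(c)^{-1}r$$
for every real polynomial $r$ of degree less than $n$, identified with its coefficient vector. Put
$$a(z)=\det(zI-A),\quad q(z)=F\operatorname{adj}(zI-A)B,\quad r(z)=F\operatorname{adj}(zI-A)A^dB.$$

**Theorem 3.** Let Assumption 1 hold, let $m=1$, and fix $F$. The following are equivalent.

1. Protocol (3) achieves consensus on the given graph under identical dropouts with parameter $\tau$.
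2. For $\lambda=\lambda_2$ and $\lambda=\lambda_N$,
$$\mathsf S(q+a/\lambda)>\tau rr'.\tag{16}$$
3. Protocol (3) achieves consensus on every fixed connected graph with nonzero Laplacian eigenvalues in $[\lambda_2,\lambda_N]$, under every dropout process with all $\tau_i\le\tau$.

*Proof.* The response of (3) is $T_k(\lambda)=\lambda F(A-\lambda BF)^{k-1}A^dB$. We have $\sum_kT_k(\lambda)z^{-k}=r/(q+a/\lambda)$ and $\det(zI-A+\lambda BF)=a+\lambda q$. By the two facts and a Schur complement, (16) holds at a given $\lambda>0$ exactly when
$$\rho(A-\lambda BF)<1\quad\text{and}\quad\tau\sum_kT_k(\lambda)^2<1.$$

1) ⇒ 2). Let $\lambda\in\mathcal S$ have eigenvector $\phi$. Consensus gives $\mathbb E\zeta(k)\to0$ from every initial state, so $\rho(A-\lambda BF)<1$. Also $\mathcal T(\phi\phi')=\tau\sum_kT_k(\lambda)^2\,\phi\phi'$, and Theorem 1 gives the second inequality.

2) ⇒ 3). The polynomial $a^*$ has degree $n$ and all its zeros in the closed unit disc. By continuity, $\mathsf S(a)=-\mathsf S(a^*)\le0$. The map $t\mapsto\mathsf S(q+ta)$ is quadratic with leading coefficient $\mathsf S(a)$, so it is concave. Therefore (16) holds on all of $[\lambda_2,\lambda_N]$. The protocol is then nominally stable and satisfies (8), so Theorem 1 applies.

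3) ⇒ 1) is immediate. ∎

**Remark 3.** Rescaling $F$ shows that, for $m=1$ and identical dropouts, consensusability under (3) depends on the graph only through $\lambda_N/\lambda_2$. The concavity step is a quantitative relative of the convex direction property of antistable polynomials [17].

For $n=2$, write $q+a/\lambda=c_2z^2+c_1z+c_0$ and $r=r_1z+r_0$. Then (16) is the following linear matrix inequality (LMI) in $F$:
$$\begin{bmatrix}c_2+c_0&c_1&r_0\\c_1&c_2+c_0&r_1\\r_0&r_1&(c_2-c_0)/\tau\end{bmatrix}>0.$$

We now turn to protocols with memory and state the main result.

**Theorem 4.** Let Assumption 1 hold, let $m=1$, and let the dropouts have any covariance $\Sigma$. System (1) is consensusable under (4) if and only if there are $\pi_k\in\mathcal P_k$, $1\le k<s$, such that the map
$$\mathcal T_\pi(Y)=\Sigma\circ\Big(\Pi\Big[J_dY+\sum_{k=1}^{s-1}g_{d+k}^2\,\pi_k(L)Y\pi_k(L)\Big]\Pi\Big)\tag{17}$$
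has spectral radius less than one. In particular:

1. For identical dropouts, the condition is
$$p<\frac1{1+J_d+\Delta},\qquad \Delta=\min_{\pi_k\in\mathcal P_k}\ \max_{\lambda\in\mathcal S}\ \sum_{k=1}^{s-1}g_{d+k}^2\,\pi_k(\lambda)^2.\tag{18}$$
2. For independent dropouts with arbitrary rates, the condition is that, for some choice of the $\pi_k$, the symmetric matrix with entries
$$\sqrt{\tau_i\tau_j}\Big[J_d\,\Pi_{ij}^2+\sum_{k=1}^{s-1}g_{d+k}^2\big(\Pi\pi_k(L)\big)_{ij}^2\Big]$$
has largest eigenvalue less than one.

Both are convex problems in the coefficients of the $\pi_k$.

*Proof.* For $m=1$, (7) becomes
$$\mathcal T(Y)=\Sigma\circ\sum_{\lambda,\sigma\in\mathcal S}\Gamma(\lambda,\sigma)\,\Pi_\lambda Y\Pi_\sigma,\qquad \Gamma(\lambda,\sigma)=\sum_kT_k(\lambda)T_k(\sigma).$$

"Necessity." By Theorem 1, the response is admissible and $\rho(\mathcal T)<1$. Apply Lemma 3 with $R=1$, and put $h_k=MH_k$. By Lemma 2, $h_k(0)=g_{d+k}$. Also $\deg h_k\le k$, and (11) gives
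$$\mathcal T(Y)=\Sigma\circ\Big(\Pi\Big[J_dY+\sum_{k\ge1}h_k(L)Yh_k(L)\Big]\Pi\Big).$$
For $k<s$, take $\pi_k=h_k/g_{d+k}$ if $g_{d+k}\ne0$, and $\pi_k=1$ otherwise. Then $\mathcal T-\mathcal T_\pi$ consists of the omitted terms, and each of them preserves positive semidefiniteness. Hence $\rho(\mathcal T_\pi)\le\rho(\mathcal T)<1$.

"Sufficiency." By Lemmas 2 and 3, there are finite admissible sequences with $\mathcal T$ arbitrarily close to $\mathcal T_\pi$. By continuity, one of them has $\rho(\mathcal T)<1$. Parts 3 and 2 of Theorem 1 give the protocol.

For identical dropouts, the nonzero eigenvalues of $\mathcal T_\pi$ are among the numbers
$$\tau\Big[J_d+\sum_kg_{d+k}^2\pi_k(\lambda)\pi_k(\sigma)\Big],\qquad\lambda,\sigma\in\mathcal S.$$
Those with $\lambda=\sigma$ all occur, and by the Cauchy–Schwarz inequality one of them has the largest modulus. The condition is thus $\tau(J_d+\Delta)<1$, which is (18). Its objective is a maximum of convex quadratics.

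For independent dropouts, the range of $\mathcal T_\pi$ consists of diagonal matrices. On these, $\mathcal T_\pi$ acts by a matrix similar to the one in part 2. The latter is symmetric and entrywise nonnegative. Its spectral radius is therefore the maximum of its quadratic form over nonnegative unit vectors, and each such form is convex in the $\pi_k$. ∎

**Remark 4.** In (18), $J_d$ is the cost already paid by a single delayed plant, and $\Delta$ is the exact additional cost of the graph. The threshold is positive on every connected graph. In contrast, (3) requires $\theta M<1$ even without dropouts [1], [2]. We have
$$\max_{1\le k\le s}g_{d+k}^2\epsilon_k^2\le\Delta\le\sum_{k=1}^sg_{d+k}^2\epsilon_k^2,$$
and $\Delta=\theta^2g_{d+1}^2$ when $s\le2$.

For multi-input agents, the graph acts as an additional distributed delay. Given $\beta_0\ge\dots\ge\beta_s=0$ with $\beta_0>0$, consider
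$$P>\operatorname{Ric}_R(P),\qquad R=\tau\sum_{k=0}^{s-1}(\beta_k-\beta_{k+1})B'(A')^{d+k}PA^{d+k}B.\tag{19}$$
Write $\operatorname{Ric}_R$ as a minimum over $F$ and take Schur complements. Then (19) becomes an LMI in $P^{-1}$ and $FP^{-1}$.

**Theorem 5.** Let Assumption 1 hold, with $m$ arbitrary.

1. If (19) with $\beta_k=\epsilon_k^2$ has a solution $P>0$, then (1) is consensusable under (4), for every dropout correlation. This hypothesis follows from (13), and on any connected graph it holds for all small $\tau$.
2. Let the graph be vertex-transitive and the dropouts independent with a common rate. Then (1) is consensusable under (4) if and only if (19) with $\beta_k=\nu_k$ has a solution $P>0$.
3. Let the dropouts be identical. Then (1) is consensusable under (4) if and only if there are matrix polynomials $T_1,\dots,T_{s-1}$, with $\deg T_k\le k$ and $T_k(0)=0$, and matrices $R_\lambda>0$ such that
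$$\tau\Big[\sum_{k<s}T_k(\lambda)'R_\lambda T_k(\lambda)+X_s(\lambda)'P_{R_\lambda}X_s(\lambda)\Big]<R_\lambda,\qquad\lambda\in\mathcal S.\tag{20}$$
Here $X_s$ is given by (6).

*Proof.* By Lemma 1 and summation by parts, (19) is solvable if and only if some $R>0$ satisfies
$$\tau\Big[\beta_0J_d(R)+\sum_{k=1}^{s-1}\beta_k\big(J_{d+k}(R)-J_{d+k-1}(R)\big)\Big]<R.\tag{21}$$

1) In Lemma 3, take the polynomials attaining $\epsilon_k$. By (12) and (21), some finite admissible sequence satisfies (8), and Theorem 1 applies. For small $\tau$, (21) holds with $R=I$.

Now let $P,R$ satisfy (13). Then $P>\operatorname{Ric}_R(P)$, so $P>P_R$. Hence (13) gives $P>\theta^2A'PA+(1-\theta^2)P_R$. Iterating $s-1$ times and using $P>P_R$ once more yields
$$P>P_R+\sum_{k=1}^{s-1}\theta^{2k}\big[(A')^kP_RA^k-(A')^{k-1}P_RA^{k-1}\big].$$
Multiply by $\tau B'(A')^d$ on the left and $A^dB$ on the right. Since $\epsilon_k\le\theta^k$, we obtain (21).

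2) Exchanging the two factors of $\mathcal T^*$ shows that $\mathcal T$ has the same spectral radius as
$$Z\mapsto\sum_k\mathbb E[W\,T_k(L)'ZT_k(L)\,W].$$
The dropouts are independent and each $\Pi_\lambda$ has constant diagonal. So this map sends $I\otimes R$ to $I\otimes\bar{\mathcal T}(R)$, where
$$\bar{\mathcal T}(R)=\frac\tau N\sum_{i=2}^N\sum_kT_k(\lambda_i)'RT_k(\lambda_i).$$
Comparing the iterates of the identity gives $\rho(\mathcal T)=\rho(\bar{\mathcal T})$. Thus $\rho(\mathcal T)<1$ exactly when $\bar{\mathcal T}(R)<R$ for some $R>0$.

"Necessity." For a vector $b$, apply the definition of $\nu_k$ to each entry of $\Omega^{1/2}H_k(\lambda)b$. This gives
$$\frac1N\sum_{i\ge2}H_k(\lambda_i)'\Omega H_k(\lambda_i)\ge\nu_kH_k(0)'\Omega H_k(0).$$
By (11), the left side of (21) is at most $\bar{\mathcal T}(R)$, so (21) holds.

"Sufficiency." Use the polynomials attaining $\nu_k$ in (12), and apply Theorem 1.

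3) "Necessity." Let $\phi$ be an eigenvector for $\lambda\in\mathcal S$. On the invariant subspace of matrices $\phi\phi'\otimes Y$, the map $\mathcal T$ acts as $Y\mapsto\tau\sum_kT_k(\lambda)YT_k(\lambda)'$. This map and its adjoint have spectral radius less than one. So $\tau\sum_kT_k(\lambda)'R_\lambda T_k(\lambda)<R_\lambda$ for some $R_\lambda>0$. By (9), the sum over $k\ge s$ is at least $X_s'P_{R_\lambda}X_s$, which gives (20).

"Sufficiency." Complete the sequence as in the proof of Lemma 3, using the weight $R_\lambda$ at each interpolation point $\lambda$. For large $h$, we get $\tau\sum_kT_k(\lambda)'R_\lambda T_k(\lambda)<R_\lambda$ on $\mathcal S$. Then $Z=(I-\Pi)\otimes I+\sum_\lambda\Pi_\lambda\otimes R_\lambda$ satisfies $\mathcal T^*(Z)<Z$, and Theorem 1 applies. ∎

**Remark 5.** As an example, take $m=1$, $a(z)=z^2-2z+2$, $d=1$, and the four-cycle with weights $1/2$. Then $\mathcal S=\{1,2\}$, $\theta=1/3$, $M=2$, $(g_0,g_1,g_2)=(2,2,1)$, $J_1=7$ and $(\nu_0,\nu_1)=(3/4,1/12)$.

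| Result | Protocol | Dropouts | Rates covered |
|---|---|---|---|
| [1, Theorem 3] | (3) | identical | none |
| Theorem 2 | (3) | any correlation | $p<5/68$ |
| Theorem 4 | (4) | identical | exactly $p<9/73$ |
| Theorem 5 | (4) | independent | exactly $p<3/19$ |

The example also shows that (14) is not necessary on a fixed graph. Choose $F$ with $q=0.8z-1.14$, so that $r=0.46z-1.6$. Then $\mathsf S(q+a/\lambda)>0$ at $\lambda=1,2$, and $r'\mathsf S(q+a/\lambda)^{-1}r$ is below $12$ and $12.3$, respectively. So (16) holds at $\tau=0.08$, where $\theta^2M^2+\tau J_1>1$.

Finally, the results apply to the formation problem of [1].

**Corollary 1.** Let the offsets $f_1,\dots,f_N$ satisfy $A(f_i-f_j)=f_i-f_j$, and replace $x_i$ by $x_i-f_i$ in (3) and (4). Then Theorems 2–5 hold with consensus replaced by $\mathbb E\|(x_i-f_i)-(x_j-f_j)\|^2\to0$.

*Proof.* The variables $x_i-(f_i-f_1)$ obey (1), and the protocols use only their differences. ∎

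## VI. Conclusions

For the protocol of [1], we weakened the sufficient condition, extended it to correlated non-identical dropouts, and proved it exact for switching graphs. For single-input agents, we also gave an exact fixed-graph test. With memory, the single-input threshold was determined for every delay, connected undirected graph and dropout covariance.

Some questions remain. We have no convex form of (20), nor of (16) for $n\ge3$. For $m\ge2$, we have no exact fixed-graph condition under (3). Our converse results concern (3) and (4) only. They do not cover nonlinear, time-varying or agent-dependent protocols, or feedback of absolute states.

## Appendix

*Proof of Theorem 1.* 1) Take $\xi(0)=0$, zero initial inputs, and $x(0)=(I\otimes B)e(-1)$. Here $e(-1)$ takes finitely many values, is independent of $\gamma$, and has second moment $I$. By (4), $\sum_i\xi_i\equiv0$ and $\sum_iv_i\equiv0$, so consensus gives $\mathbb E\,v(k)v(k)'\to0$.

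This matrix is an output of the finite-dimensional linear recursion for the second moments. It therefore decays exponentially, and $V=\sum_{k\ge0}\mathbb E\,v(k)v(k)'$ is finite.

By superposition, $v(k)=-\sum_{j=1}^{k+1}T_j(L)e(k-j)$, and the $e(k)$ are orthogonal. With $Y=\sum_{k\ge-1}\mathbb E\,e(k)e(k)'$, we obtain
$$Y=I+\mathbb E[WVW],\qquad V=\sum_jT_j(L)YT_j(L)'.$$
Since $Y\ge I$, the response is square summable. Since $Y=I+\mathcal T(Y)$, we have $\rho(\mathcal T)<1$.

Finally, take $x(0)=\phi\otimes Bb$, where $L\phi=\lambda\phi$ and $\lambda\in\mathcal S$. The mean follows (5), so consensus gives $X_k(\lambda)b\to0$ for every $b$.

2) For arbitrary initial values, $v(k)=v^0(k)-\sum_{j=1}^kT_j(L)e(k-j)$. The noise-free input $v^0$ decays exponentially by nominal stability. Hence $Y_t=\sum_{k=0}^t\mathbb E\,e(k)e(k)'$ satisfies $Y_t\le C+\mathcal T(Y_t)$, with $C\ge0$ independent of $t$.

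Iteration gives $Y_t\le\sum_j\mathcal T^j(C)$, so $\sum_k\mathbb E\|e(k)\|^2<\infty$. Each component of $\delta$ in the eigenbasis of $L$ is an output of a stable system (5) driven by $e$. Thus $\mathbb E\|\delta(k)\|^2\to0$.

3) Let $T_k=0$ for $k>h$, where we may take $h\ge s+n$. Since $A$ has no stable modes, admissibility forces $X_{h+1}=0$ on $\mathcal S$. That is, $\sum_kA^{-k}BT_k=A^dB$ on $\mathcal S$.

By controllability, choose constant matrices $C_k$, zero unless $s\le k\le h$, with $\sum_kA^{-k}BC_k=A^d$. Let $B^+$ be a left inverse of $B$, and put
$$U_k=T_kB^++(1-\pi^*)C_k(I-BB^+),\qquad U(\omega,\lambda)=\sum_kU_k(\lambda)\omega^{k-1}.$$
Then $\deg U_k\le k$, $U_k(0)=0$ and $U_kB=T_k$. Also $\sum_kA^{-k}BU_k=A^d$ on $\mathcal S$.

The coefficient of $\omega^j$ in $(I-\omega A)^{-1}(I-\omega^{d+1}BU)$ is $A^j-\sum_{k\le j-d}A^{j-d-k}BU_k$. It has degree at most $j$ in $\lambda$, and it vanishes on $\mathcal S$ for $j\ge h+d$. Let $\Phi^\circ(\omega,\lambda)$ be the sum of the terms with $j<h+d$.

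We next modify $\Phi^\circ$ to obtain stability at $\lambda=0$. The entire function $\exp\big(\sum_{j=1}^sA^j\omega^j/j\big)$ is invertible everywhere and agrees with $(I-\omega A)^{-1}$ modulo $\omega^s$. So a Taylor polynomial $Q(\omega)$ of sufficiently high degree is invertible on $|\omega|\le1$. Put
$$\Phi(\omega,\lambda)=\Phi^\circ(\omega,\lambda)+\pi^*(\lambda)\big[Q(\omega)-\Phi^\circ(\omega,0)\big]=\sum_j\Phi_j(\lambda)\omega^j .$$
The bracket is divisible by $\omega^s$, so $\Phi_0=I$ and $\deg\Phi_j\le j$. Moreover $\Phi(\omega,0)=Q(\omega)$, and
$$(I-\omega A)\Phi+\omega^{d+1}BU=I\quad\text{for }\lambda\in\mathcal S.\tag{22}$$

Let $\Psi_j=U_{j+1}/\lambda$, a polynomial of degree at most $j$. Let $\ell\ge1$ bound the degrees of $\Phi$ and $U$ in $\omega$. Use the protocol
$$\eta(k)=(L\otimes I)x(k)-\sum_{j=1}^\ell\Phi_j(L)\eta(k-j),\qquad v(k)=-\sum_{j=0}^\ell\Psi_j(L)\eta(k-j).\tag{23}$$
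Here $\eta$ is the measured relative state minus its prediction.

To put (23) in the form (4), store $\eta^{j,l}(k)=(L^l\otimes I)\eta(k-j)$ for $0\le l<j\le\ell$. One exchange supplies the terms with $l=j$, and so all terms of (23). The updates are
$$\eta^{1,0}(k+1)=\eta(k),\quad \eta^{j+1,0}(k+1)=\eta^{j,0}(k),\quad \eta^{j+1,l+1}(k+1)=(L\otimes I)\eta^{j,l}(k).$$
After $\ell$ steps, the stored values have the stated meaning whatever $\xi(0)$ is.

Read $\omega$ as the unit delay. At $\lambda=0$, (23) reduces to the stable recursion $Q(\omega)\eta=0$, so $\rho(A_c)<1$. For $\lambda\in\mathcal S$, we have
$$\Phi\eta=\lambda x,\qquad \lambda v=-U\eta,\qquad (I-\omega A)x=\omega^{d+1}Bv+\omega Be.$$
By (22), $\eta=\lambda\omega Be$. Without noise, all signals therefore vanish after finitely many steps, which proves nominal stability. From zero initial values, $v=-\omega UBe=-\sum_kT_k\omega^ke$, so the response is as required. ∎

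*Proof of Lemma 2.* Clearly $P_R=RP_1$, so let $R=1$. Let $F^{(h)}$ be the minimizing gain for $Z_h^{-1}$. Then
$$Z_h^{-1}\ge Z_{h+1}^{-1}\ge(A-BF^{(h)})'Z_h^{-1}(A-BF^{(h)}),$$
so $\rho(A-BF^{(h)})\le1$. In the limit, $c(z)=\det(zI-A+BF_1)$ has all its zeros in the closed unit disc.

We have $c/a=1+F_1(zI-A)^{-1}B$. The return difference identity for $A'P_1A-P_1=F_1'\Omega F_1$ reads $\Omega\,cc^*=aa^*$. Compare zeros on the two sides, noting that zeros of a real polynomial on the unit circle are closed under inversion. This gives $c(z)=\prod_i(z-1/\alpha_i)$. Evaluation at $z=0$ gives $\Omega=a(0)^2=M^2$.

The function in (10) is therefore
$$M\frac{c(1/\omega)}{a(1/\omega)}=M\Big(1+\sum_{k\ge1}F_1A^{k-1}B\,\omega^k\Big).$$
Finally, $J_0(1)=\Omega-1=g_0^2-1$ and $J_k(1)-J_{k-1}(1)=g_k^2$. ∎
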